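# How Many Extra Clusters Does Ward's Method Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ward's method is the standard agglomerative heuristic for $k$-means, yet its known approximation guarantees cover only one-dimensional or well-separated data. We show that it adapts to intrinsic dimension once it is allowed extra clusters. On any Euclidean data set of doubling dimension $d$, its clustering with $2^{O(d^2)}\varepsilon^{-O(d)}k$ clusters costs at most $1+\varepsilon$ times the optimal $k$-means cost. With $2k$ clusters, the factor is $d^{O(d)}$. Neither bound involves the ambient dimension or the number of points. We also construct data on which $2^{\Omega(d^2)}k$ clusters still lose a factor $2^{\Omega(d)}$. So the oversampling needed for a constant-factor guarantee is $2^{\Theta(d^2)}$.

## 1 INTRODUCTION

*Ward's method* [War63] builds a partition tree from the bottom up. It starts with one cluster per data point, and repeatedly merges the two clusters whose union raises the $k$-means cost the least. Write $\mathrm{Ward}_m$ for the cost when $m$ clusters remain, and $\mathrm{OPT}_k$ for the best cost achievable with $k$ clusters. We would like to know when the first is comparable to the second.

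The closest earlier work is [GRS19]. It shows that $\mathrm{Ward}_k=O(\mathrm{OPT}_k)$ on the real line, and that $\mathrm{Ward}_k\le 2\,\mathrm{OPT}_k$ when the optimal clusters are well separated. It also gives examples in $\mathbb R^d$ with ratio $\Omega((3/2)^d)$. This leaves open what can be guaranteed for general data, even in the plane. Ward's method in low dimension has since been studied in [BDF+25], where the concern is parallel running time.

For other heuristics, a few extra clusters help a great deal. The seeding rule of $k$-means++ achieves a constant factor with $O(k)$ centers, in any dimension [ADK09]. Complete linkage with $2k$ clusters approximates the best $k$-cluster diameter within a factor depending only on the ambient dimension [ABKS14]. Some top-down trees have quantization error governed by the *intrinsic* dimension of the data [DF09]. We determine how far such guarantees extend to Ward's method:

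> On data of doubling dimension $d$, Ward's method comes within a constant factor of $\mathrm{OPT}_k$ using $2^{O(d^2)}k$ clusters, and it can require $2^{\Omega(d^2)}k$.

The constant can be any number above $1$ (Theorem 1). With only $2k$ clusters, the worst ratio lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$ (Theorems 2 and 3). With no restriction on dimension, even $k^2$ clusters do not give a constant factor. We do not close the $\log d$ gap, and we give no upper bound for exactly $k$ clusters.

The difficulty is that Ward's method compares cluster *means*. These lie in the convex hull of the data, which can have far higher dimension than the data itself. As in the analysis of top-down trees in [DF08, VKD09], we measure a cell by the spread of its data, and account for this spread through distances between the means of sibling cells. Cells of small spread are few, by a Gaussian width bound. A cell of large spread can be charged to earlier cells, by a martingale inequality. Together these facts show that the merges inherit the dimension of the data, up to a multiplicity of $2^{O(d^2)}$. We deduce that few points end up far from their means, and then compare with the optimum. The last section gives the lower bound.

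## 2 INTRINSIC DIMENSION

Let $\mathbf X$ consist of $n$ points in $\mathbb R^D$, with repetitions allowed. We write $B(y,R)$ for a closed ball and $\mu_A$ for the mean of $A\subset\mathbf X$. The letters $c,C$ and the $O(\cdot)$ notation stand for absolute constants.

**Definition 1.** *A set has doubling dimension at most $d$ if its intersection with any ball can be covered by $2^d$ balls whose radius is half as large.*

Through Section 4, $\mathbf X$ has doubling dimension at most $d$, where $d\ge2$. Iterating the definition, for $r\le R$,

$$\mathbf X\cap B(y,R)\ \text{ can be covered by }(2R/r)^d\text{ balls of radius }r.\tag{1}$$

### 2.1 MEANS OF LOW-DIMENSIONAL DATA

Doubling dimension is not preserved by averaging, but Gaussian width is. Doubling sets have small Gaussian width, a fact used for dimension reduction in [IN07].

We need two standard inequalities [Ver18, Chapters 7 and 8]. Let $g$ be a standard Gaussian vector, and let $V$ be a finite set with covering numbers $N(V,\eta)$. Dudley's inequality says that
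$$\mathbb E\max_{v\in V}\langle g,v\rangle\le C\int_0^\infty\sqrt{\log N(V,\eta)}\,d\eta .$$
Sudakov's inequality says that the same expectation is at least $cr\sqrt{\log|V|}$ if the points of $V$ are at least $r$ apart.

**Proposition 1.** *Suppose that each of $N$ subsets $A\subset\mathbf X$ satisfies $\frac1{|A|}\sum_{x\in A}\|x-y\|^{3/2}\le s^{3/2}$, and that their means are at least $r$ apart. Then $\log N\le Cd\,s^2/r^2$.*

*Proof.* Take $y=0$ and $s=1$. Let $G_l$ be the maximum of $\langle g,x\rangle$ over $(\mathbf X\cap B(0,2^l))\cup\{0\}$. By (1) and Dudley's inequality, $\mathbb EG_l\le C2^l\sqrt d$.

At most a $2^{-3(l-1)/2}$ fraction of any of the sets lies outside $B(0,2^{l-1})$. Hence
$$\max_A\langle g,\mu_A\rangle\le G_0+\sum_{l\ge1}2^{-3(l-1)/2}G_l .$$
The right side has expectation $O(\sqrt d)$. Now apply Sudakov's inequality. □

We use an exponent above $1$ so that this series converges. Keeping it below $2$ will let us discount distant outliers.

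## 3 WARD TREES

The cost of a cluster is $\mathrm{cost}(A)=\sum_{x\in A}\|x-\mu_A\|^2$, and the cost of a partition is the sum over its cells. Merging $A$ and $A'$ increases the cost by

$$\mathrm{inc}(A,A')=\frac{|A||A'|}{|A|+|A'|}\,\|\mu_A-\mu_{A'}\|^2.\tag{2}$$

**Procedure** `Ward`($\mathbf X$)

> $\mathbf A\leftarrow$ the partition of $\mathbf X$ into singletons
>
> **while** $|\mathbf A|>1$: merge two cells of $\mathbf A$ that minimize $\mathrm{inc}$

All our results hold however ties are broken. We set $\mathrm{Ward}_m=0$ for $m\ge n$. A *node* is any cluster that appears during the run. A merge has a *cost* $\mathrm{inc}(A,A')$, a *length* $\|\mu_A-\mu_{A'}\|$, and a *location*, which is the mean of its smaller part (either part, if the sizes agree).

For clusters $A_1,A_2,A_3$ of sizes $a_1,a_2,a_3$, the Lance–Williams formula [LW67] reads
$$\mathrm{inc}(A_1\cup A_2,A_3)=\frac{(a_1+a_3)\,\mathrm{inc}(A_1,A_3)+(a_2+a_3)\,\mathrm{inc}(A_2,A_3)-a_3\,\mathrm{inc}(A_1,A_2)}{a_1+a_2+a_3}.$$
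When $A_1,A_2$ is the cheapest pair, it gives

$$\mathrm{inc}(A_1\cup A_2,A_3)\ge\min\{\mathrm{inc}(A_1,A_3),\mathrm{inc}(A_2,A_3)\}.\tag{3}$$

In particular, merge costs never decrease during the run.

### 3.1 NOTIONS OF SCALE

Suppose that all pairs of cells in a partition have $\mathrm{inc}\ge t>0$. We attach two scales to a cell $A$, its *clearance* and its *spread*:
$$r_A=\sqrt{t/|A|},\qquad \sigma(A)=\Big(\frac1{|A|}\sum_{x\in A}\|x-\mu_A\|^{3/2}\Big)^{2/3}.$$
By (2), every other cell has its mean at distance at least $r_A$ from $\mu_A$. For $K\ge1$, call $A$ *$K$-compact* if $\sigma(A)\le\sqrt K\,r_A$.

**Proposition 2.** *The number of $K$-compact cells with $r_A\in(r/2,r]$ and $\mu_A\in B(y,R)$ is at most $2^{CdK}(1+R/r)^d$.*

*Proof.* Each such mean is within $\sqrt Kr$ of a data point. By (1), we can cover $\mathbf X\cap B(y,R+\sqrt Kr)$ by $2^d(1+R/r)^d$ balls of radius $\sqrt Kr$. Each of the cells satisfies the hypothesis of Proposition 1 about one of the centers, with $s=3\sqrt Kr$. The means are at least $r/2$ apart, so each center accounts for $2^{O(dK)}$ cells. □

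### 3.2 THE MARTINGALE OF MEANS

When $A$ merges with $A'$ at cost $\tau$, we say that each $x\in A$ takes the *step* $\mu_A-\mu_{A\cup A'}$. By (2), this step has squared length

$$\tau\Big(\frac1{|A|}-\frac1{|A\cup A'|}\Big).\tag{4}$$

Over all points of $A\cup A'$, the steps sum to zero and their squared lengths sum to $\tau$. If the merge has length $\ell>0$, their lengths sum to $2\tau/\ell$.

Fix a node $P$ and any family of merges inside it. Draw $x$ uniformly from $P$ and walk down the tree from $P$ to $x$, adding up the steps of $x$ that belong to the family. The partial sums form a martingale. Let $F(x)$ be its final value, $F^*(x)$ its largest norm, and $S(x)^2$ the sum of its squared step lengths.

Burkholder's inequality for Hilbert-valued martingales [Bur88] states that $\|F\|_p\le\max\{p-1,\frac1{p-1}\}\|S\|_p$ for $1<p<\infty$. Doob's inequality states that $\|F^*\|_p\le\frac p{p-1}\|F\|_p$. Thus

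$$\|F\|_{3/2}\le2\|S\|_{3/2},\qquad\|F^*\|_{3/2}\le6\|S\|_{3/2},\qquad\|F^*\|_p\le p\|S\|_p\quad(p\ge2).\tag{5}$$

Finally, (4) telescopes. Consider steps of $x$ that come from merges of cost at most $\tau$, and that start from clusters of size at least $w$. Then

$$\text{their squared lengths sum to at most }\tau/w.\tag{6}$$

## 4 THEORETICAL GUARANTEES

### 4.1 MERGES AT A SINGLE SCALE

Proposition 2 says nothing about cells that are not compact. We will charge these to the cells from which they were built.

Fix $t>0$ and put $t_j=2^jt$ for $j\in\mathbb Z$. Let $\mathbf A_j$ be the partition after all merges of cost at most $t_j$. Let $A_j(x)$ be the cell of $x$ in this partition, with mean $\mu_j(x)$ and clearance $r_j(x)=\sqrt{t_j/|A_j(x)|}$. In this subsection, set
$$q=d+1,\qquad K=56^2\cdot6q,\qquad \varphi(v,\mu)=v^{3/2}\min\Big\{1,\frac v{1+\|\mu\|}\Big\}^q .$$
The function $\varphi$ weighs a cell by its scale $v$, with a discount if the cell is small or far from the origin. Write
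$$\varphi_j(x)=\varphi\big(\sqrt K\,r_j(x),\,\mu_j(x)\big).$$

**Proposition 3.** *Let $P$ be a node that is a union of cells of $\mathbf A_{j-1}$ and lies within a cell of $\mathbf A_j$. If $0<v\le\max\{\sigma(P),\,4\sqrt{t_{j-1}/|P|}\}$, then*
$$|P|\,\varphi(v,\mu_P)\le\frac1{50}\sum_{i<j}2^{(j-i)/2}\sum_{x\in P}\varphi_i(x).$$

*Proof.* Let $\theta=2^{-1/(2q+3)}$, so that $\theta^{q+3/2}=2^{-1/2}$ and $\sum_{i\ge1}\theta^{2i}\le3q$. For $x\in P$ define
$$H(x)=\sqrt{6q}\,\max_{i<j}\theta^{i-j}r_i(x).$$
The maximum is attained because $r_i(x)\le\sqrt{t_i}$. Let $h=\|H\|_{3/2}$, under the uniform distribution on $P$.

Apply Section 3.2 to all merges inside $P$, so that $F(x)=x-\mu_P$. By (6), the merges with cost in $(t_i,t_{i+1}]$ contribute at most $2r_i(x)^2$ to $S(x)^2$. Summing over $i<j$ gives $S\le H$. By (5), $\sigma(P)\le2h$ and $\|F^*\|_{3/2}\le6h$. Also $H\ge2\sqrt{t_{j-1}/|P|}$ everywhere. It follows that $v\le2h$.

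Call $x$ *good* if $14H(x)\ge h+F^*(x)$. The restriction of $H$ to the other points has norm at most $(h+6h)/14=h/2$. Therefore

$$\sum_{x\text{ good}}H(x)^{3/2}\ge|P|\,(h/2)^{3/2}\ge|P|\,(v/4)^{3/2}.\tag{7}$$

Fix a good $x$, and let $i$ attain the maximum defining $H=H(x)$. Then $\sqrt K\,r_i(x)=56\,\theta^{j-i}H$. Since $\varphi(av,\mu)\ge a^{q+3/2}\varphi(v,\mu)$ for $a\le1$,
$$2^{(j-i)/2}\varphi_i(x)\ge\varphi(56H,\mu_i(x)).$$
The node $A_i(x)$ lies on the path from $P$ to $x$, so $\|\mu_i(x)-\mu_P\|\le F^*(x)\le14H$. Moreover $28H\ge2h\ge v$. Hence
$$\frac{56H}{1+\|\mu_i(x)\|}\ge\frac{56H}{1+\|\mu_P\|+14H}\ge\min\Big\{1,\frac v{1+\|\mu_P\|}\Big\},$$
which gives $\varphi(56H,\mu_i(x))\ge(56H/v)^{3/2}\varphi(v,\mu_P)$. Sum over good $x$, and use (7) together with $14^{3/2}>50$. □

The factor $1/50$ makes the charging a contraction. As a result, merges obey a packing bound much like the one obeyed by the data.

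**Proposition 4.** *There is $M=2^{O(d^2)}$ with the following property. For any $t>0$, $y\in\mathbb R^D$ and $0<\ell\le R$, at most $M(R/\ell)^{d+1}$ merges have cost in $(t/2,t]$, length in $(\ell/2,\ell]$, and location in $B(y,R)$.*

*Proof.* Translate and rescale so that $y=0$ and $R=1$. For $A\in\mathbf A_j$ write $\rho_A=\sqrt{Kt_j/|A|}$, and set
$$Y_j=\sum_{x\in\mathbf X}\varphi_j(x)=Kt_j\sum_{A\in\mathbf A_j}\rho_A^{-1/2}\min\Big\{1,\frac{\rho_A}{1+\|\mu_A\|}\Big\}^q.$$
Each term of the last sum is at most $1$, so $Y=\sup_jY_j/t_j$ is finite. We first show that $Y\le2^{O(d^2)}$.

Group the $K$-compact cells of $\mathbf A_j$ by the integers $a,b$ for which
$$\rho_A\in(2^{a-1},2^a],\qquad\max\{1,\,2^{-a}(1+\|\mu_A\|)\}\in[2^b,2^{b+1}).$$
Here $b\ge0$ and $a\ge-b$. Since $K=O(d)$, Proposition 2 bounds the size of a group by $2^{O(d^2)}2^{bd}$. Each of its terms is at most $2^{(1-a)/2}2^{-b(d+1)}$. The series $\sum_{b\ge0}\sum_{a\ge-b}2^{-a/2-b}$ converges, so compact cells contribute at most $2^{O(d^2)}t_j$ to $Y_j$.

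Every other cell has $\rho_A<\sigma(A)$, so Proposition 3 applies to it with $v=\rho_A$. Together these cells contribute at most

$$\frac1{50}\sum_{i<j}2^{(j-i)/2}Y_i\le\frac{Yt_j}{50}\sum_{l\ge1}2^{-l/2}\le\frac{Yt_j}{20}.\tag{8}$$

Thus $Y\le2^{O(d^2)}+Y/20$, which proves the bound on $Y$.

Now suppose there are $N$ merges as in the statement. By (2), the smaller part $P$ of each satisfies
$$\frac t{2\ell^2}<|P|<\frac{8t}{\ell^2}.$$
A smaller part at least doubles in size when it is merged, so each point lies in at most four of these sets $P$. Each $P$ satisfies the hypotheses of Proposition 3 with $j=0$ and $v=\ell$. Also $\varphi(\ell,\mu_P)\ge\ell^2(\ell/2)^q$, since $\ell\le1$ and $\|\mu_P\|\le1$. Using (8) again,
$$\frac{Nt}2\le\sum_P|P|\ell^2\le(2/\ell)^q\sum_P|P|\,\varphi(\ell,\mu_P)\le(2/\ell)^q\cdot\frac{4Yt}{20}.\qquad□$$

### 4.2 DISPLACEMENT OVER MULTIPLE SCALES

The *displacement* of a point is its distance to the mean of its cell. A large displacement comes either from long steps or from an accumulation of short ones. Proposition 4 limits both, regardless of how many points are nearby.

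**Proposition 5.** *Consider a Ward partition formed by merges of cost at most $t$, and let $0<s\le R$. In any ball of radius $R$, the number of data points with displacement greater than $s$ is at most*
$$d^{O(d)}M\,(R/s)^d\,\frac t{s^2}.$$

*Proof.* By (1), it suffices to treat $R=s$. Normalize the ball to be $B(0,1)$, and let $q=d+1$. Call a merge *near* if its cost lies in $(0,t]$ and one of its two parts has its mean in $B(0,2)$.

Take a point $x\in B(0,1)$ with displacement above $1$. Follow its cluster up the tree until the mean first leaves $B(x,1)$. All nonzero steps up to that moment come from near merges, and their sum has norm above $1$. So one of the following holds:

(a) The steps of $x$ in near merges of length greater than $1$ have total length at least $1/2$.

(b) $F^*(x)\ge1/4$, where $F$ is the martingale on $P=\mathbf X$ formed from the near merges of length at most $1$.

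In (b) we used that a sum of consecutive steps is a difference of two values of the martingale.

*Case (a).* For $\ell=2,4,8,\dots$, near merges with length in $(\ell/2,\ell]$ are located in $B(0,2\ell)$. Applying Proposition 4 at $t,t/2,t/4,\dots$ bounds their total cost by $2^{q+1}Mt$. Their step lengths, summed over all points, are therefore at most $(4/\ell)2^{q+1}Mt$. Summing over $\ell$ and applying Markov's inequality, at most $2^{q+4}Mt$ points satisfy (a).

*Case (b).* Divide the merges into classes with cost in $(\tau/2,\tau]$ and length in $(\ell/2,\ell]$, where $\tau\in\{t,t/2,\dots\}$ and $\ell\in\{1,1/2,\dots\}$. Let $S$ be the square function of one class.

Both parts of any merge in the class have size at least $\tau/(2\ell^2)$, so $S(x)^2\le2\ell^2$ by (6). The merges are located in $B(0,3)$, so $\sum_xS(x)^2\le M\tau(3/\ell)^q$ by Proposition 4. With $p=q+3$, these give
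$$\sum_xS(x)^p\le(2\ell^2)^{(q+1)/2}M\tau(3/\ell)^q\le5^pM\tau\ell.$$
Apply (5) to each class and add the results by the triangle inequality:
$$\Big(\sum_xF^*(x)^p\Big)^{1/p}\le5p\sum_{\tau,\ell}(M\tau\ell)^{1/p}\le20p^3(Mt)^{1/p}.$$
So at most $(80p^3)^pMt$ points satisfy (b). □

### 4.3 COMPARISON WITH THE OPTIMUM

Let $Z$ be an optimal set of at most $k$ centers. Let $z_x\in Z$ be the center nearest to $x$, and $z_A\in Z$ the center nearest to $\mu_A$.

For $2\le m\le n$, consider Ward's partition into $m$ cells, and let $t=\mathrm{Ward}_{m-1}-\mathrm{Ward}_m$. All earlier merges cost at most $t$, and all current pairs have $\mathrm{inc}\ge t$. Two cells with the same nearest center $z$ satisfy
$$|A|\|\mu_A-z\|^2+|A'|\|\mu_{A'}-z\|^2\ge\mathrm{inc}(A,A')\ge t.$$
Consequently,

$$|A|\,\|\mu_A-z_A\|^2\ge t/2\quad\text{for all but at most }k\text{ cells.}\tag{9}$$

The data may occupy arbitrarily many scales, but the distances between centers are represented by only $k-1$ balls. This observation is familiar from net-trees [HM06]. Order the centers $c_1,c_2,\dots$ by farthest-first traversal [Gon85]. Let $\delta_i$ be the distance from $c_i$ to its predecessors, with $\delta_1=\infty$.

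**Proposition 6.** *If two centers are at distance $L>0$, then some $c_i$ is within $4L/3$ of both and has $L/3<\delta_i\le5L/3$.*

*Proof.* The centers with $\delta_i>L/3$ form a prefix of the ordering, and every center is within $L/3$ of this prefix. Our two centers thus have distinct representatives in the prefix, at most $5L/3$ apart. Take the later of the two. □

#### 4.3.1 Many Extra Clusters

Suppose we send every cell $A$ to the center $z_A$. A point pays much more than its optimal cost only if it has been displaced at one of the scales $\delta_i$.

**Theorem 1.** *Let $\mathbf X$ have doubling dimension at most $d$, and let $0<\varepsilon\le1$. If $m\ge2^{Cd^2}\varepsilon^{-(2d+4)}k$, then*
$$\mathrm{Ward}_m\le(1+\varepsilon)\,\mathrm{OPT}_k.$$

*Proof.* We may assume $m<n$ and $t>0$, since otherwise $\mathrm{Ward}_m=0$. For $x$ in cell $A$, let $R_x=\|x-z_A\|$. By (9),

$$\sum_xR_x^2=\mathrm{Ward}_m+\sum_A|A|\|\mu_A-z_A\|^2\ge\mathrm{Ward}_m+\frac{(m-k)t}2.\tag{10}$$

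Call $x$ *exceptional* if $R_x>(1+\varepsilon)\|x-z_x\|$. For such a point, $R_x-\|x-z_x\|>\varepsilon R_x/2$. So $L=\|z_x-z_A\|$ satisfies $\varepsilon R_x/2<L\le2R_x$. Furthermore,
$$R_x\le\|x-\mu_A\|+\|\mu_A-z_x\|\le2\|x-\mu_A\|+\|x-z_x\|,$$
so the displacement of $x$ exceeds $\varepsilon R_x/4$.

Assign $x$ to the center $c_i$ that Proposition 6 gives for the pair $z_x,z_A$. Then
$$R_x\le6\delta_i/\varepsilon,\qquad\|x-c_i\|\le10\delta_i/\varepsilon,\qquad\|x-\mu_A\|>\varepsilon\delta_i/14.$$
By Proposition 5, the points assigned to any one $c_i$ contribute at most $M't$ to $\sum_xR_x^2$, where $M'=d^{O(d)}M\varepsilon^{-(2d+4)}$. Combining this with (10),
$$\mathrm{Ward}_m+\frac{(m-k)t}2\le(1+\varepsilon)^2\,\mathrm{OPT}_k+M'kt.$$
The terms in $t$ can be dropped once $m\ge(2M'+1)k$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. □

Theorem 1 also gives a quantization rate. If $\mathbf X$ has diameter $\Delta$, then $\mathrm{OPT}_k\le4n\Delta^2k^{-2/d}$ by (1). Take $\varepsilon=1$ and $k=\lfloor m2^{-Cd^2}\rfloor$, using $\mathrm{Ward}_m\le n\Delta^2$ if this is zero. For every $m$,
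$$\mathrm{Ward}_m/n\le2^{O(d)}\Delta^2m^{-2/d}.$$

Fewer clusters suffice when $\mathbf X$ lies in a $d$-dimensional affine subspace. The means then lie there too, and a volume argument replaces the bound of Proposition 2 by $(1+4R/r)^d$. The same proofs give $M=d^{O(d)}$, so the conclusion of Theorem 1 holds with $(2d/\varepsilon)^{O(d)}k$ clusters.

#### 4.3.2 Few Extra Clusters

We now follow the cost as the number of clusters falls toward $k$.

**Theorem 2.** *Let $\mathbf X$ have doubling dimension at most $d$. For all $m>k$,*
$$\mathrm{Ward}_m\le d^{O(d)}\Big(\frac m{m-k}\Big)^4\,\mathrm{OPT}_k.$$

*Proof.* Write $W_m=\mathrm{Ward}_m$, $E=\mathrm{OPT}_k$ and $E(A)=\sum_{x\in A}\|x-z_x\|^2$. We give two bounds on $t=W_{m-1}-W_m$, both trivial when $t=0$.

First, $|A|\|\mu_A-z_A\|^2\le2\,\mathrm{cost}(A)+2E(A)$. So (9) yields

$$W_{m-1}-W_m\le\frac{4(W_m+E)}{m-k}.\tag{11}$$

For the second bound, fix $K\ge1$. Discard the cells with $E(A)>t/100$, those with $\mathrm{cost}(A)>Kt$, and the exceptions to (9). Any remaining cell is $K$-compact. With $r=r_A$, it satisfies
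$$r/\sqrt2\le\|\mu_A-z_A\|\le(\sqrt K+0.1)r.$$

Consider the distances $L_x=\|z_x-z_A\|$ for $x\in A$. Their average is at least $r/\sqrt2-r/10>r/2$. Their average square is at most $9Kr^2$, because $L_x\le2\|z_x-\mu_A\|$. Values above $36Kr$ therefore contribute at most $r/4$ to the average. So some $L_x$ lies in $(r/4,36Kr]$.

Proposition 6 now gives a center $c_i$ with $r/12<\delta_i\le60Kr$ and $\|\mu_A-c_i\|\le50Kr$. For each $i$, this leaves $O(\log2K)$ dyadic ranges for $r$, and Proposition 2 applies to each range. Adding back the discarded cells, we obtain an absolute constant $C_1$ such that
$$m\le\frac{100E}t+\frac{W_m}{Kt}+2^{C_1dK}k.$$
For $m\ge m_1=\lceil2^{C_1d+1}k\rceil$, choose $K=\log_2(m/2k)/(C_1d)$. This gives

$$W_{m-1}\le\Big(1+\frac{2C_1d}{m\log_2(m/2k)}\Big)W_m+\frac{200E}m.\tag{12}$$

By Theorem 1, there is $m_0=2^{O(d^2)}k$, with $m_0\ge m_1$, such that $W_{m_0}\le2E$. Over the range $m_1<m\le m_0$,
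$$\sum\frac1m=O(d^2),\qquad\sum\frac1{m\log_2(m/2k)}=O(\log d).$$
Iterating (12) shows that $W_m\le d^{O(d)}E$ for all $m\ge m_1$.

For $k<m<m_1$, iterate (11), using $1+4/i\le(i/(i-1))^4$. This gives
$$W_m+E\le\Big(\frac{m_1-k}{m-k}\Big)^4(W_{m_1}+E),$$
and $m_1\le2^{O(d)}m$. □

## 5 A HARD DATA SET

The exponent $d^2$ in Theorem 1 cannot be improved, and the factor in Theorem 2 must be at least exponential in $d$.

**Theorem 3.** *For every sufficiently large $d$, there are a Euclidean data set of doubling dimension at most $d$ and an integer $k\ge2^{cd^2}$ such that*
$$\mathrm{Ward}_m\ge2^{cd}\,\mathrm{OPT}_k>0\qquad\text{for all }m\le k^2.$$We design the Ward tree itself, from the root down. Nodes are kept apart by *labels* of about $d^2$ bits, stored in their means. Further down the tree each label is sparsified, so that only $O(d)$ bits of it remain in any data point.

### 5.1 THE CONSTRUCTION

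Let $u=2^h$ be large. Put $g=96$ and $T=32gu$, and let $J$ be the largest even integer not exceeding $u^2/(32T)$. Both $T$ and $J$ are $\Theta(u)$.

There is one data point for each sign string $s$ of length $(2J+1)T$:
$$x(s)=\sum_js_j\,v_j(s_1,\dots,s_{j-1}).$$
A prefix of length $j$ defines a cluster, whose mean is the sum of the first $j$ terms. We group the steps $j$ into *rounds* $b=1,\dots,2J+1$ of $T$ steps each, and give round $b$ the scale $r_b=2^{-b/32}$. The vector $v_j$ is a sum of the following parts, which occupy mutually orthogonal spaces.

**Record.** The record space is $\mathbb R^{4T}$, with basis $e_{i,\pm}$ for $i\in\mathbb Z/2T\mathbb Z$. If step $j$ is in round $b$, then $v_j$ includes $r_be_{j,s_{j-1}}$. Here $s_0=+1$.

**Labels.** To *write* a unit vector $e$ in round $b$, take $g$ fresh copies of its space. For $i\le g$, include $(r_b/4)e$, in the $i$-th copy, in the $i$-th vector $v_j$ of the round. Suppose two prefixes have written $e$ and $e'$ with $|\langle e,e'\rangle|\le1/2$. Whatever their signs, their squared distance within these copies is at least

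$$g\,r_b^2/16=6r_b^2.\tag{13}$$

Fix $2^{2JT}$ codewords in $\{\pm1/u\}^{u^2}$ whose pairwise inner products are at most $1/2$ in absolute value. They exist because a random pair fails with probability at most $2e^{-u^2/8}$, while $2JT\le u^2/16$. In each round $b\le2J-1$, write a codeword that identifies all signs of the earlier rounds. This is *label $b$*.

**Sparsification.** Label $b$ is sparsified during round $b+2$, one copy at a time. A *block* is a set of $4^a$ coordinates on which the current partial sum has entries of equal magnitude and total norm $r_b/4$. At first the whole copy is one block.

To process a block with $a\ge1$, include in $v_j$ the partial sum restricted to the block's first half, minus its restriction to the second half. This vector has norm $r_b/4$. Depending on $s_j$, one half is doubled and the other vanishes. The surviving half is then cut into two blocks of size $4^{a-1}$.

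Process blocks in breadth-first order. After $u-1$ steps, the copy has exactly $u$ nonzero coordinates, each equal to $\pm r_b/4$. All $g$ copies are finished within the round.

**Archives.** In each round $b$ with $J<b\le2J$, also write the standard basis vector of $\mathbb R^{2^{2T}}$ indexed by the signs of rounds $b-J$ and $b-1$. This is *archive $b$*, and it is never changed afterwards. Archives keep nodes apart in the last round, when no intact label remains.

Adding up the parts, every $v_j$ in round $b$ satisfies

$$r_b^2\le\|v_j\|^2\le r_b^2\Big(1+\frac2{16}+\frac{2^{1/8}}{16}\Big)<\frac54r_b^2.\tag{14}$$

### 5.2 THE MERGE ORDER

**Proposition 7.** *For each $j$, Ward's partition into $2^j$ cells is the partition by prefixes of length $j$.*

*Proof.* Let step $j$ be in round $b$. By (14), the means of sibling prefixes are at squared distance less than $5r_b^2$. We claim that any other two prefixes of length $j$ are at squared distance at least $6r_b^2$. Suppose they first differ at step $i<j$, which is in round $a$.

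- If $a\ge b-1$, then $j-i<2T$. So the record coordinates of steps $i$ and $i+1$ have not been reused. Step $i$ contributes at least $4r_b^2$. At step $i+1$ the prefixes use different basis vectors, which contributes at least $2r_b^2$.
- If $a\le b-2$ and $b\le2J$, the prefixes wrote different codewords in label $b-1$. This label is still intact, so (13) applies.
- If $a\le b-2$ and $b=2J+1$, they wrote different basis vectors in archive $a+J$ (when $a\le J$) or archive $a+1$ (when $a>J$). Again (13) applies.

Now suppose Ward's method has reached the prefixes of length $j$, each of size $w$. Merging siblings costs less than $3wr_b^2$, and every other merge costs at least this much. By (3), merges involving a newly formed parent also cost at least $3wr_b^2$. So all sibling pairs are merged before anything else. The result follows by downward induction on $j$. □

### 5.3 THE DOUBLING DIMENSION

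**Proposition 8.** *The data set has doubling dimension $O(u)$.*

*Proof.* The data lie in a product of three sets: the record space, the product of the possible final labels, and the product of the possible archives. It suffices to bound the dimension of each. Indeed, for a ball of radius $\rho$ in the product, covers of its three projections at radius $\rho/4$ yield a cover at radius $\rho/2$. The record space has doubling dimension $O(T)=O(u)$.

*Archives.* Archive $b$ takes at most $2^{2T+g}$ values. They have norm $\sqrt6\,r_b$ and are at least $r_b/2$ apart. Within a ball of radius $\rho$, the archives with $r_b>4\rho$ are constant. Those with $r_b\le c\rho$ have combined norm at most $\rho/2$. Only $O(1)$ archives remain, so $2^{O(T)}$ balls of radius $\rho/2$ suffice.

*Labels.* After division by $r_b/4$, a sparsified copy is described by signs on a complete binary tree with $u$ leaves. An internal vertex carries the sign used to process its block. A leaf carries the sign of its surviving coordinate. Let $U$ be the set of vectors described by all such assignments. Then $|U|\le4^u$, and each vector in $U$ has norm $\sqrt u$.

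Different leaves use disjoint sets of possible coordinates. Within its set, a leaf's signed coordinate determines, and is determined by, the signs on its path from the root.

For $y,y'\in U$, let $Q$ be the set of leaves whose paths carry some differing sign. Then $\|y-y'\|^2\ge2|Q|$. A sign can differ only at a vertex whose descendant leaves all lie in $Q$, and there are at most $2|Q|$ such vertices. So $y$ and $Q$ leave at most $4^{|Q|}$ choices for $y'$. For any $\lambda>0$, it follows that

$$\sum_{y'\in U}e^{-\lambda\|y-y'\|^2}\le(1+4e^{-2\lambda})^u\le\exp(4ue^{-2\lambda}).\tag{15}$$

Consider a ball of radius $\rho$ that meets the product of labels, and fix a point of the intersection. The labels with $r_b\le c\rho/\sqrt u$ have combined norm at most $\rho/2$. It is enough to count the joint values of the remaining labels that are within distance $2\rho$ of the fixed point.

Weight each joint value by $\exp(-u\cdot\text{distance}^2/\rho^2)$ and apply (15) to every copy. The count is at most
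$$e^{4u}\exp\Big(4gu\sum_{b:\ r_b>c\rho/\sqrt u}e^{-ur_b^2/(8\rho^2)}\Big).$$
Since the $r_b$ form a geometric sequence, the inner sum is $O(1)$. The count is thus $2^{O(u)}$. □

### 5.4 THE COST RATIO

*Proof of Theorem 3.* Let $k=2^{JT/4}$. By Proposition 7, the partition into $k^2$ cells is given by the signs of the first $J/2$ rounds. The later terms $s_jv_j$ are martingale differences. Keeping only those of round $J/2+1$ and using (14),
$$\mathrm{Ward}_{k^2}\ge nT\,r_{J/2+1}^2.$$

To bound the optimum, map each data point to a center as follows. Round its record coordinates to the nearest multiples of $r_J$, keep labels $1,\dots,J$, and set all other coordinates to zero. The squared error is at most
$$Tr_J^2+\sum_{b>J}\frac{gu+g}{16}\,r_b^2=O(Tr_J^2).$$
Every record coordinate has magnitude at most $\sum_br_b<46$. So the number of centers is at most
$$(100/r_J)^{4T}\,4^{guJ}\le2^{T(27+J/8+J/16)}\le k,$$
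provided $J\ge432$. Hence $\mathrm{OPT}_k=O(nTr_J^2)$. It is positive, because the data points are distinct and $n>k$.

We conclude that $\mathrm{Ward}_{k^2}\ge c\,2^{J/32}\,\mathrm{OPT}_k$, and $\mathrm{Ward}_m$ only grows as $m$ decreases. Finally, choose $u$ to be the largest power of two for which Proposition 8 gives dimension at most $d$. Then $J=\Omega(d)$ and $\log k=\Omega(d^2)$. □
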